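\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{float}
\usepackage{algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Minimax Optimal Lifelong Learning For Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of learning a shared representation from a sequence of bandit tasks. A learner faces $n$ linear bandit tasks of $m$ rounds each, whose parameters lie in an unknown $k$-dimensional subspace of $\R^d$. When the action set is a ball or a centred ellipsoid, we give a polynomial-time algorithm with regret $\widetilde{O}(nk\sqrt{m} + d\sqrt{knm})$. This matches the lower bound up to logarithmic factors. The tasks may be chosen adaptively, they need not be diverse, their parameters may be arbitrarily small, and each task may have fewer than $d$ rounds. For arbitrary action sets, including multi-armed bandits, we give a PAC-Bayesian algorithm whose regret per task is $\widetilde{O}(k\sqrt{m} + d)$ once $n \geq d^3/k^2$.
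\end{abstract}

\section{Introduction}

A lifelong learner \cite{thrun1995,baxter2000} solves tasks one after another, and tries to extract from them an inductive bias that makes later tasks easier. Flynn, Reeb, Kandemir and Peters \cite{flynn2022} studied this problem for bandit tasks, and proved PAC-Bayesian lower bounds on the reward that a learned prior obtains on a new task. Such bounds certify a prior. They leave open the question that motivates them: how much reward is lost by having to learn the inductive bias, compared with being given it at the start?

We answer this question in a standard model of related bandit tasks. Each task is a linear bandit in $\R^d$, and the parameters of all tasks lie in an unknown subspace of dimension $k$. For example, a task could be to tune the $d$ settings of a hearing aid during one visit to a clinic. The preferences of patients may be governed by a few factors. A visit may be too short to try every setting, and some factors may not appear until many patients have been seen.

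With $n$ tasks of $m$ rounds each, learning every task from scratch gives regret of order $nd\sqrt{m}$. A learner that is told the subspace has regret of order $nk\sqrt{m}$. Yang et al.\ \cite{yang2021} proved a lower bound of order
\begin{equation}\label{eq:rate}
nk\sqrt{m} + d\sqrt{knm}.
\end{equation}
Upper bounds at or near this rate \cite{qin2022,yang2022} assume that the tasks are \emph{diverse}, meaning that they cover the subspace evenly. The first result without diversity, by Duong, Wang and Zhang \cite{duong2024}, is
\begin{equation}\label{eq:duong}
\widetilde{O}\big(nk\sqrt{m} + (nm)^{2/3}dk^{1/3} + nd^2 + mkd\big),
\end{equation}
for ellipsoidal action sets and parameters whose norms are bounded away from zero. The first term of (\ref{eq:duong}) dominates only if $m \geq d^4/k^2$ and $n \geq d^3\sqrt{m}/k^2$. The first term of (\ref{eq:rate}) dominates as soon as $n \geq d^2/k$, for every $m$.

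There are two obstacles to closing this gap. Firstly, one task may reveal almost nothing about the direction of its parameter. Evidence must then be pooled over tasks, but it cannot simply be averaged, because the parameters may cancel. Secondly, without diversity, there is no time at which the learner can stop searching for new directions. We address the first obstacle with a subspace tracker that runs over the \emph{complex} numbers. There, Jensen's formula shows that zero-mean Gaussian noise cannot reduce the expected log-determinant that measures our progress, however poorly the tracker is aligned. We address the second by occasionally moving a direction from the tracker to a stored dictionary, which frees the tracker to search again.

Our contributions are the following.
\begin{enumerate}
\item We prove that (\ref{eq:rate}), capped at $nm$, is the minimax regret on the ball up to logarithmic factors. The upper bound is attained in polynomial time, with no condition on diversity or task length and no lower bound on parameter norms (Theorems \ref{thm:ball} and \ref{thm:minimax}).
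\item For arbitrary action sets, we show that a Gibbs hyperposterior over subspaces attains the leading term $nk\sqrt{m}$, plus a term $nd$ and terms that are sublinear in $n$ (Theorem \ref{thm:general}). The best previous leading term that we know of for such action sets is $n\sqrt{dkm}$, for tasks that are played in parallel \cite{hu2021}.
\end{enumerate}

\section{Regret Bounds for Linear Bandits}

We begin with a single task. The learner plays actions $a$ from a set $\mathcal{A} \subset \R^d$ and observes rewards with mean $\ip{a}{\theta}$, where $\theta$ is unknown. The regret of playing $a$ is $\max_{a' \in \mathcal{A}}\ip{a' - a}{\theta}$. We will use the following lower bound.

\begin{theorem}[Theorem 24.2 of \cite{lattimore2020}]\label{thm:single}
Let $\mathcal{A}$ be the unit ball of $\R^d$, let the noise be standard Gaussian, and let $d \leq 2m$. For every policy, there is a $\theta$ with $\|\theta\|^2 = d^2/(48m)$ for which the expected regret over $m$ rounds is at least $d\sqrt{m}/(16\sqrt{3})$.
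\end{theorem}

On the ball, the rate $d\sqrt{m}$ can be reached by alternating between estimation and greedy play \cite{rusmevichientong2010}. The reason is that the regret of the greedy action is quadratic in the estimation error. For any $\hth \neq 0$,
\begin{equation}\label{eq:greedy}
\|\theta\| - \frac{\ip{\hth}{\theta}}{\|\hth\|} = \frac{\|\hth - \theta\|^2 - (\|\hth\| - \|\theta\|)^2}{2\|\hth\|} \leq \frac{\|\hth - \theta\|^2}{2\|\hth\|}.
\end{equation}
Spreading $B$ rounds evenly over an orthonormal basis gives $B\,\E\|\hth - \theta\|^2 = d^2$. Our aim is to pay this price of $d^2$ about $k$ times in a lifetime, and to pay only about $k^2$ for each task.

\section{Regret Bounds for Lifelong Linear Bandits}

\subsection{Problem Setup}

A subspace $V \subseteq \R^d$ of dimension $k \geq 1$ is fixed in advance and hidden from the learner. There are at most $n$ tasks. Task $i$ has a parameter $\theta_i \in V$, a length $m_i \geq 1$ and a compact action set $\mathcal{A}_i$, which spans $\R^d$ and lies in the unit ball. These are chosen when the task starts, and may depend on everything that has happened before. We assume that $\sum_i m_i \leq T$, that $|\ip{a}{\theta_i}| \leq 1$ for all $a \in \mathcal{A}_i$, and that $\|\theta_i\| \leq \sqrt{d}$. If $\mathcal{A}_i$ is the unit ball, the last two conditions say that $\|\theta_i\| \leq 1$. A multi-armed bandit is the case $\mathcal{A}_i = \{e_1, \dots, e_d\}$.

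The learner knows $d$, $k$, $n$ and $T$, where $T \geq \max(n, 2)$. It is told when each task starts and is shown $\mathcal{A}_i$. In round $t$ of task $i$, it plays $a_{it} \in \mathcal{A}_i$ and observes $\ip{a_{it}}{\theta_i} + \xi_{it}$. Given the past, the noise $\xi_{it}$ has mean zero and is 1-sub-Gaussian. The lifelong regret is
\begin{equation*}
\Reg = \E\left[\sum_{i}\sum_{t=1}^{m_i}\max_{a \in \mathcal{A}_i}\ip{a - a_{it}}{\theta_i}\right].
\end{equation*}

Throughout, $L = \ln(2dT)$. We write $\lesssim$ for an inequality that holds up to an absolute constant, and $\widetilde{O}$ also hides powers of $L$. The orthogonal projection onto a subspace $U$ is $P_U$, and $\|v\|_H^2 = v^\top Hv$. For a matrix $M$, the operator norm is $\|M\|$ and the conjugate transpose is $M^*$. When we condition on the past, this includes the parameter and the length of the current task.

\subsection{Simplifying Assumptions}

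We make two simplifications, and neither restricts the results. The first is that, given the past, the noise is exactly standard Gaussian. This is justified by the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:gauss}
Suppose that an algorithm has $\Reg \leq R$ on every instance with standard Gaussian noise and action sets from a given family. Then there is an algorithm with $\Reg \lesssim L^2R + nL$ on every instance with 1-sub-Gaussian noise and action sets from that family. The conversion takes polynomial time.
\end{lemma}

Hence our upper bounds hold for sub-Gaussian noise, and in particular for Bernoulli rewards, with an extra factor of order $L^2$. The second simplification is that, on the ball, $d$ is a power of two. To arrange this, we pad the parameters with zeros and play the first $d$ coordinates of each action.

\subsection{Main Results}

We obtain our upper bounds in two steps. First we construct estimators whose error is small when it is summed over a lifetime. Then we convert estimation error into regret.

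An \emph{estimator} is a procedure that keeps a memory and can be called many times. A call has a budget $B$, plays some actions in the current task, and returns an estimate $\hth$ of the current parameter $\theta$. It is \emph{complete} if it finishes within the task. In the next two lemmas, at most $2nL$ calls are started, their inputs may depend on the past, and the sums are over complete calls. Both lemmas are proved in Section \ref{sec:alg}.

\begin{lemma}\label{lem:ball}
Let every action set be the unit ball. There is a power of two $q \lesssim kL$ and a polynomial-time estimator, which accepts budgets $B \in \{q, 2q, 4q, \dots\}$ and uses $5B$ rounds per call, such that
\begin{equation*}
\E\sum B\|\hth - \theta\|^2 \lesssim \mathcal{E}_1 := L^3(nk^2 + kd^2).
\end{equation*}
\end{lemma}

For general action sets, some actions are more expensive to explore than others, so each call is also given a price for every action. Let $K \leq \infty$ be a known bound on the sizes of the action sets, and let $\kappa = \min(k, \ln(2K))$.

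\begin{lemma}\label{lem:general}
There is an estimator which accepts a budget $B \geq 1$ and a continuous price function $h: \mathcal{A}_i \to [1, \infty)$, and has the following properties. In every call, complete or not, the prices of the actions played sum to at most $9BL$ once at most $9dL$ rounds are excluded. Moreover,
\begin{equation*}
\E\sum B\max_{a \in \mathcal{A}_i}\frac{\ip{a}{\hth - \theta}^2}{h(a)} \lesssim \mathcal{E}_2 := L^2\big(nk\kappa + kd^2 + k\sqrt{nd^3}\big).
\end{equation*}
\end{lemma}

We can now state our first main result.

\begin{theorem}\label{thm:ball}
If every action set is the unit ball, then there is a polynomial-time algorithm with
\begin{equation*}
\Reg \lesssim L^{3/2}\big(k\sqrt{nT} + d\sqrt{kT}\big).
\end{equation*}
\end{theorem}

\begin{proof}
Let $\rho = \sqrt{\mathcal{E}_1/T}$. Each task is played in phases $j = 0, 1, \dots$. Phase $j$ calls the estimator of Lemma \ref{lem:ball} with budget $B_j = 2^jq$ and receives $\hth_j$. It then plays $\hth_j/\|\hth_j\|$ for $\ell_j = \lfloor B_j\|\hth_j\|/\rho\rfloor$ rounds. A task has at most $1 + \log_2 T \leq 2L$ phases, so the lemma applies.

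Fix a task $i$, write $\theta = \theta_i$ and $\delta_j = \|\hth_j - \theta\|$, and let $J$ be the last phase that is started. By (\ref{eq:greedy}), the greedy rounds of phase $j$ have total regret at most $B_j\delta_j^2/(2\rho)$. Every other round has regret at most $2\|\theta\|$, so the calls have total regret at most $10\|\theta\|\sum_{j \leq J}B_j \leq 20B_J\|\theta\|$. If $J = 0$, this is at most $20q$. Otherwise it equals $40B_j\|\theta\|$ for $j = J - 1$. That phase was run in full, so $\ell_j + 5B_j \leq m_i$ and
\begin{equation*}
B_j\|\theta\| \leq B_j\|\hth_j\| + B_j\delta_j \leq \rho(\ell_j + 1) + \rho B_j + \frac{B_j\delta_j^2}{4\rho} \leq \rho m_i + \frac{B_j\delta_j^2}{4\rho}.
\end{equation*}
Summing over tasks gives $\Reg \lesssim nq + \rho T + \mathcal{E}_1/\rho = nq + 2\sqrt{\mathcal{E}_1T}$. Finally, $nq \lesssim kL\sqrt{nT}$ because $n \leq T$.
\end{proof}

A fixed centred ellipsoid is a linear image of the ball, and the corresponding change of variables preserves the rewards and the dimension of $V$. Therefore, Theorem \ref{thm:ball} holds for every such ellipsoid, with no dependence on its condition number. The bound cannot be improved by more than logarithmic factors.

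\begin{theorem}\label{thm:minimax}
Let $k \leq \min(d, n)$, and suppose that there are $n$ tasks of $m$ rounds each on the unit ball. Let $R^* = \min\{nm,\; nk\sqrt{m} + d\sqrt{knm}\}$. Then
\begin{equation*}
R^* \lesssim \inf_{\mathrm{algorithms}}\;\sup_{\mathrm{instances}}\Reg \lesssim L^{3/2}R^*.
\end{equation*}
\end{theorem}

The upper bound follows from Theorem \ref{thm:ball} and from $\Reg \leq 2nm$. The lower bound is essentially that of \cite{yang2021}. We prove it for our setting in the appendix.

Theorem \ref{thm:ball} also bounds the transfer reward studied in \cite{flynn2022}. Suppose that the $\theta_i$ are drawn i.i.d.\ from any distribution on the unit ball of $V$, and that $m_i = m$. Keep the memory that the algorithm has at the start of a uniformly chosen task. This memory is independent of the parameter of that task. Hence its expected average reward over $m$ rounds of a new task is at least
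\begin{equation*}
\E\|\theta\| - O(L^{3/2})\left(\frac{k}{\sqrt{m}} + d\sqrt{\frac{k}{nm}}\right),
\end{equation*}
where $\E\|\theta\|$ is the reward of a learner that knows the new task in advance. Our second main result removes the restriction on the action sets.

\begin{theorem}\label{thm:general}
For arbitrary action sets, there is an algorithm with
\begin{equation*}
\Reg \lesssim L^2\big(\sqrt{k\kappa nT} + d\sqrt{kT} + (nd^3)^{1/4}\sqrt{kT} + nd\big).
\end{equation*}
\end{theorem}

\begin{proof}
Let $\rho = \sqrt{\mathcal{E}_2/T}$. Fix a task $i$ with parameter $\theta$, and let $\Delta(a) \in [0, 2]$ be the regret of action $a$. The algorithm keeps estimates $\Delta_j$ of $\Delta$, starting from $\Delta_0 = 0$. Phase $j$ calls the estimator of Lemma \ref{lem:general} with budget $B_j = 2^j$ and prices $h_j = 1 + \Delta_j/\rho$, and receives $\hth_j$. It then plays an action with $\Delta_j(a) = 0$ for $B_j$ rounds, and sets $\Delta_{j+1}(a) = \max_{a'}\ip{a' - a}{\hth_j}$. If $J$ is the last phase that is started, then $J + 1 \leq 2L$, $\sum_{j<J}B_j \leq m_i$ and $\sum_{j \leq J}B_j \leq 3m_i$.

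Let $\zeta_j \geq 0$ be the smallest number for which $\Delta \leq 2\Delta_j + \zeta_j$ and $\Delta_j \leq 2\Delta + \zeta_j$ on $\mathcal{A}_i$. Then $\zeta_0 \leq 2$ and $\Delta \leq (2\rho + \zeta_j)h_j$. By Lemma \ref{lem:general}, the regret of phase $j$ is at most
\begin{equation}\label{eq:phase}
10LB_j(2\rho + \zeta_j) + 18dL.
\end{equation}

For $j < J$, let $\delta_j^2 = \max_a\ip{a}{\hth_j - \theta}^2/h_j(a)$ and $x_j = (\rho + \zeta_j)/16 + 4\delta_j^2/\rho$. For every action $a$,
\begin{equation*}
|\ip{a}{\hth_j - \theta}| \leq \delta_j\sqrt{h_j(a)} \leq \frac{\rho h_j(a)}{16} + \frac{4\delta_j^2}{\rho} \leq \frac{\Delta(a)}{8} + x_j.
\end{equation*}
It follows that $\max_a\ip{a}{\hth_j}$ and $\max_a\ip{a}{\theta}$ differ by at most $x_j$. Hence $|\Delta_{j+1} - \Delta| \leq \Delta/8 + 2x_j$, and so $\zeta_{j+1} \leq 4x_j$. Multiplying by $B_{j+1}$ gives
\begin{equation*}
B_{j+1}\zeta_{j+1} \leq \tfrac{1}{2}B_j\zeta_j + \tfrac{1}{2}\rho B_j + 32B_j\delta_j^2/\rho.
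\end{equation*}
Therefore, $\sum_{j \leq J}B_j\zeta_j \leq 4 + \rho m_i + (64/\rho)\sum_{j<J}B_j\delta_j^2$. We substitute this into (\ref{eq:phase}) and sum over tasks, to obtain $\Reg \lesssim L(\rho T + \mathcal{E}_2/\rho) + ndL^2$.
\end{proof}

If all tasks have length $m$ and $n \geq d^3/k^2$, then the regret per task in Theorem \ref{thm:general} is $\widetilde{O}(k\sqrt{m} + d)$. For $K$-armed bandits whose mean reward vectors span $k$ dimensions, it is $\widetilde{O}(\sqrt{km} + K)$ once $n \geq K^3$. In comparison, learning each task from scratch costs $\sqrt{Km}$ when $m \geq K$.

\section{Algorithms For Lifelong Linear Bandits}\label{sec:alg}

We now construct and analyse the two estimators.

\subsection{Subspace Tracking Over the Complex Numbers}

The memory of the first estimator has two parts. The \emph{dictionary} is a subspace $U \subseteq \R^d$. The \emph{tracker} is a matrix $X \in \C^{d \times k}$ with $\|X\| \leq 1$ and $P_UX = 0$. We use three operations.
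\begin{itemize}
\item \textsc{Refresh} draws a matrix $\Gamma \in \C^{d \times k}$ of independent standard complex Gaussians, with $\E|\Gamma_{jl}|^2 = 1$. It sets $X \gets (I - P_U)(X + \gamma\Gamma)/(1 + \gamma\|\Gamma\|)$, where $\gamma = d^{-2}$.
\item \textsc{Initialise} sets $U \gets \{0\}$ and $X \gets 0$, and then runs \textsc{Refresh}.
\item \textsc{Add}$(u)$, for a unit vector $u \perp U$, sets $U \gets U + \mathrm{span}(u)$, and then runs \textsc{Refresh}.
\end{itemize}

Let $q$ be the smallest power of two that is at least $c_0kL$, where $c_0 \geq 2$ is an absolute constant chosen below. Let
\begin{equation*}
D = 2048d^2L + nq, \qquad \epsilon = 2kq/D.
\end{equation*}
The memory is initialised before the first task, and Algorithm \ref{alg:track} describes one call. If the task ends during a call, the memory is restored to its state before the call. Whether this will happen is determined by the past, so the analysis can ignore incomplete calls. In particular, $2k \leq q \leq B \leq T$.

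\begin{algorithm}[H]
\caption{A call to the tracking estimator with budget $B$}\label{alg:track}
Let $\eta = B/D$ and $\sigma^2 = 8d^2L/B$.
\begin{enumerate}
\item \textbf{Reset.} If $\dim U \geq q - 1$, run \textsc{Initialise}.
\item \textbf{Screen.} Skip this step if $B < d$. Play $(I - P_U)e_j$ for $B/d$ rounds, for each $j \leq d$. Let $\widetilde{r}$ be the vector of average rewards, projected onto $U^\perp$. If $\|\widetilde{r}\| > 3\sigma$, run \textsc{Add}$(\widetilde{r}/\|\widetilde{r}\|)$.
\item \textbf{Measure.} Let $W$ be the real span of the columns of $\mathrm{Re}\,X$ and $\mathrm{Im}\,X$, and let $G = (U + W)^\perp$. Write $\theta = p + s + g$, where $p \in U$, $s \in W$ and $g \in G$.
\begin{enumerate}
\item Play each vector of an orthonormal basis of $U$, and of $W$, for $B/q$ rounds. The average rewards are the coordinates of estimates $\widehat{p} \in U$ and $\widehat{s} \in W$.
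\item Play the real part and the imaginary part of each column of $X$ for $B/q$ rounds each. The average rewards are the real and imaginary parts of an estimate $w \in \C^k$ of $X^\top\theta$.
\item If $B \geq d$, let $j_1, \dots, j_B$ list each coordinate $B/d$ times. Otherwise, let them list a uniformly random set of $B$ coordinates. For each $t \leq B$, play $P_Ge_{j_t}$, observe $y_t$ and draw $\xi_t' \sim \mathcal{N}(0, 1)$. Set $z = \frac{d}{B}\sum_{t}(y_t + \ii\xi_t')P_Ge_{j_t}$.
\end{enumerate}
\item \textbf{Track.} Set $X \gets (X + \eta zw^\top)H^{-1/2}$, where $H = I + \eta^2\|z\|^2\,\overline{w}w^\top$.
\item \textbf{Promote.} With probability $\min\{1, \eta\|\widehat{s}\|^2/(32L)\}$, run \textsc{Add}$(\widehat{s}/\|\widehat{s}\|)$.
\item Play the zero action until $5B$ rounds have been used. Return $\hth = \widehat{p} + \widehat{s}$.
\end{enumerate}
\end{algorithm}

All of these actions lie in the unit ball, and Steps 2 and 3 use at most $5B$ rounds. The real and imaginary parts of $z$ lie in $G$, so $X^*z = 0$ and $P_Uz = 0$. Thus $Y = X + \eta zw^\top$ satisfies $Y^*Y \preceq H$, and Step 4 preserves both conditions on $X$.

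For a complex $j \times k$ matrix $M$ with $j \leq k$, let $v(M) = \ln\det(MM^*)$, with $v(M) = 0$ if $j = 0$. This is the sum, over the rows of $M$, of the log squared distance from each row to the span of the earlier rows. Part (a) of the next lemma is our reason for using complex numbers. It fails for real symmetric noise.

\begin{lemma}\label{lem:jensen}
(a) Let $N$ be a random matrix with $\E\|N\| < \infty$, such that $e^{\ii\varphi}N$ has the same law as $N$ for every real $\varphi$. Then $\E\,v(M + N) \geq v(M)$. (b) If $H \succeq I$, then $v(MH^{-1/2}) \geq v(M) - \ln\det H$.
\end{lemma}

\begin{proof}
We may assume that $M$ has full row rank. The matrix $O = M^*(MM^*)^{-1/2}$ has orthonormal columns. Hence $v(M') \geq 2\ln|\det(M'O)|$ for every $M'$, with equality for $M' = M$. For fixed $N$, the function $f(\omega) = \det((M + \omega N)O)$ is a polynomial. By Jensen's formula, the average of $\ln|f|$ over the unit circle is at least $\ln|f(0)|$. Taking the expectation over $N$ proves (a). For (b), we have $v(MH^{-1/2}) = v(M) + \ln\det(O^*H^{-1}O)$. By interlacing, the last determinant is at least the product of the $j$ smallest eigenvalues of $H^{-1}$. This product is at least $\det H^{-1}$, as all eigenvalues are at most 1.
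\end{proof}

We measure progress with two potentials. Let the columns of $F$ be an orthonormal basis of $V$, and let the columns of $Q$ be an orthonormal basis of $V_U = (I - P_U)V$. Define
\begin{equation*}
\Phi = v(Q^\top X), \qquad \Psi = \ln\det\big(I + TF^\top(I - P_U)F\big).
\end{equation*}
Neither depends on the choice of basis. We have $\Phi \leq 0$ and $0 \leq \Psi \leq kL$. The potential $\Phi$ is large when the tracker is aligned with $V_U$, and $\Psi$ is small when the dictionary nearly contains $V$.

\begin{lemma}\label{lem:add}
After \textsc{Initialise}, $\E\Phi \geq -4kL$. The operation \textsc{Add}$(u)$ decreases $\Phi$ by at most $4L$ in conditional expectation. For every $\theta \in V$ with $\|\theta\| \leq 1$, it decreases $\Psi$ by at least
\begin{equation*}
\frac{\ip{u}{\theta}^2}{1/T + \|(I - P_U)\theta\|^2},
\end{equation*}
where $U$ is the dictionary before the operation.
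\end{lemma}

\begin{proof}
Let $U' = U + \mathrm{span}(u)$, and let $Q_0$ be an orthonormal basis of $V_U \cap u^\perp$. Since $V_{U'} = (I - uu^\top)V_U$, we can extend $Q_0$ by at most one column to an orthonormal basis of $V_U$, and by at most one column to an orthonormal basis $Q'$ of $V_{U'}$. The rows of $Q^\top X$ have norm at most 1, so $v(Q_0^\top X) \geq \Phi$. By Lemma \ref{lem:jensen}(a), $\E\,v(Q_0^\top(X + \gamma\Gamma)) \geq \Phi$.

Suppose that $Q'$ has an extra column. The rows of $Q'^\top\Gamma$ are independent standard complex Gaussian vectors, and $Q_0$ has at most $k - 1$ columns. Given the earlier rows, the distance from the last row of $Q'^\top(X + \gamma\Gamma)$ to their span is therefore at least $|c + \gamma\omega|$, where $c$ is a constant and $\omega$ is a standard complex Gaussian. Averaging over the phase of $\omega$ gives
\begin{equation*}
\E\ln|c + \gamma\omega|^2 = \E\ln\max(|c|, |\gamma\omega|)^2 \geq \E\ln|\gamma\omega|^2 \geq -4\ln d - 1.
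\end{equation*}
Dividing by $1 + \gamma\|\Gamma\|$ costs at most $2k\gamma\E\|\Gamma\| \leq 2k\gamma\sqrt{dk} \leq 2$. The total loss is at most $4\ln d + 3 \leq 4L$. For \textsc{Initialise}, we apply the same distance bound to every row, which gives $\E\Phi \geq -k(4\ln d + 1) - 2 \geq -4kL$.

For the last claim, let $A = I + TF^\top(I - P_U)F$, $x = F^\top u$ and $\theta = Fb$. The operation replaces $A$ with $A - Txx^\top$. By the Cauchy--Schwarz inequality, $\Psi$ decreases by
\begin{equation*}
-\ln(1 - Tx^\top A^{-1}x) \geq Tx^\top A^{-1}x \geq \frac{T\ip{x}{b}^2}{b^\top Ab} = \frac{T\ip{u}{\theta}^2}{\|\theta\|^2 + T\|(I - P_U)\theta\|^2}. \qedhere
\end{equation*}
\end{proof}

For each call, define $\alpha = \eta\|s\|^2$ and $\beta = \eta\|g\|^2$. These measure the part of $\theta$ that the tracker has found and the part that is still missing. Conditionally on everything up to the end of Step 2,
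\begin{equation}\label{eq:basic}
\eta\,\E\|\widehat{s} - s\|^2 \leq \epsilon, \qquad B\,\E\|\hth - \theta\|^2 \leq 2q^2 + D\beta.
\end{equation}
So we need to bound the sum of $\beta$ over all calls. The next lemma shows that $\beta$ pushes $\Phi$ upwards. It requires no lower bound on the singular values of $Q^\top X$, and no relation between the parameters of different calls.

\begin{lemma}\label{lem:track}
Condition on everything up to the end of Step 2. The expected change of $\Phi$ in Step 4 is at least $-(\beta + \frac{1}{16})(\alpha + \epsilon)$. If $\beta \leq \frac{1}{16}$, then it is at least $\frac{3}{2}\beta - \frac{1}{8}(\alpha + \epsilon)$.
\end{lemma}

\begin{proof}
We have $w = X^\top\theta + \nu$, where $\nu$ is independent of $z$ and has i.i.d.\ $\mathcal{N}(0, q/B)$ real and imaginary coordinates. Since $s + g = (I - P_U)\theta$ lies in $V_U$, we can write $s + g = Qb$. As $P_UX = 0$, this gives $\theta^\top X = b^\top Q^\top X$. Hence, for $Y = X + \eta zw^\top$,
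\begin{equation*}
Q^\top Y = (I + \eta Q^\top zb^\top)Q^\top X + \eta Q^\top z\nu^\top.
\end{equation*}
The matrix in brackets has determinant $1 + \eta(s + g)^\top z = 1 + \eta g^\top z$. Since $y_t = g_{j_t} + \xi_t$,
\begin{equation*}
\eta g^\top z = \beta' + \frac{d}{D}\sum_t g_{j_t}(\xi_t + \ii\xi_t'), \qquad \text{where} \quad \beta' = \frac{d}{D}\sum_t g_{j_t}^2.
\end{equation*}
We apply Lemma \ref{lem:jensen}(a) twice: to $\nu$ given $z$, and then to the noise in $g^\top z$ given the indices $j_t$. This yields
\begin{equation*}
\E\,v(Q^\top Y) \geq \Phi + 2\E\ln|1 + \eta g^\top z| \geq \Phi + 2\E\ln(1 + \beta') \geq \Phi.
\end{equation*}
If $B \geq d$, then $\beta' = \beta$. If $B < d$, then $\E\beta' = \beta$ and $\beta' \leq d/D$. So when $\beta \leq \frac{1}{16}$, we have $\beta' \leq \frac12$ and $2\E\ln(1 + \beta') \geq \frac{3}{2}\beta$.

By Lemma \ref{lem:jensen}(b), multiplying by $H^{-1/2}$ costs at most $\ln\det H \leq \eta^2\|z\|^2\|w\|^2$. Since $X^\top\theta = X^\top s$, we have $\eta\E\|w\|^2 \leq \alpha + \epsilon$. If $B \geq d$, then $\E\|z\|^2 \leq \|g\|^2 + 2d^2/B$. If $B < d$, then $\E\|z\|^2 \leq (d/B)^2(1 + 2B)$. In both cases, $\eta\E\|z\|^2 \leq \beta + 3d^2/D \leq \beta + \frac{1}{16}$. The vectors $z$ and $w$ are independent, so both claims follow.
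\end{proof}

The loss in Lemma \ref{lem:track} matters only when the tracker has found much of $s + g$. In that case, Step 5 decreases $\Psi$. We now combine these two effects.

\begin{proof}[Proof of Lemma \ref{lem:ball}]
Let $R$ be the expected number of times that \textsc{Initialise} is run, so $1 \leq R \leq 1 + T$. Between initialisations, $\Psi$ never increases, and its expected total decrease is at most $kLR$. By Lemma \ref{lem:add} and because $\Phi \leq 0$, the expected sum of the changes of $\Phi$ in Steps 2, 4 and 5 is at most $4kLR$.

\emph{Screening.} Let $r = (I - P_U)\theta$ before Step 2. We say that a call is \emph{bad} if $B \geq d$ and $\|\widetilde{r} - r\| > \sigma$, and \emph{good} otherwise. Each of the $d$ averages has variance $d/B$, so a call is bad with conditional probability at most $2de^{-4L} \leq T^{-4}$. The expected number of bad calls is thus at most $T^{-3}$.

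Consider a good call with $B \geq d$. If Step 2 adds nothing, then $\|r\| \leq 4\sigma$. If it adds $u$, then the new distance from $\theta$ to the dictionary is at most $\sigma$. In this case we also have $\|r\| > 2\sigma$ and $\ip{u}{\theta}^2 \geq \frac34\|r\|^2$. As $\sigma^2 \geq 1/T$, Lemma \ref{lem:add} shows that $\Psi$ decreases by at least $\frac12$. So the expected number of additions in Step 2 is at most $2kLR + 1$. Moreover, every good call satisfies
\begin{equation*}
\alpha + \beta \leq 16\eta\sigma^2 \leq \tfrac{1}{16}.
\end{equation*}
For $B < d$, this holds because $\|\theta\| \leq 1 \leq \sigma$. Let $S_\alpha$, $S_\beta$ and $S_\epsilon$ be the expected sums of $\alpha$, $\beta$ and $\epsilon$ over good calls. Since $D \geq nq$, we have $S_\epsilon \leq 2nL\epsilon \leq 4kL$.

\emph{Promotion.} Consider a good call with $\alpha \geq 2\beta + 8\epsilon$. By (\ref{eq:basic}) and Markov's inequality, $\|\widehat{s} - s\| \leq \|s\|/2$ with probability at least $\frac12$. On this event, Step 5 adds $u = \widehat{s}/\|\widehat{s}\|$ with probability at least $\alpha/(128L)$, and $\eta\ip{u}{\theta}^2 \geq \frac34\alpha$. Also, $\eta(1/T + \|s + g\|^2) \leq \epsilon + \alpha + \beta \leq 2\alpha$. By Lemma \ref{lem:add}, the expected decrease of $\Psi$ is at least $\frac12\cdot\frac{\alpha}{128L}\cdot\frac38 \geq \frac{\alpha}{700L}$. All other good calls have $\alpha < 2\beta + 8\epsilon$, so
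\begin{equation}\label{eq:alpha}
S_\alpha \leq 700kL^2R + 2S_\beta + 8S_\epsilon.
\end{equation}

\emph{Tracking.} Step 5 makes an addition with probability at most $(\alpha + \epsilon)/(32L)$, so it decreases $\Phi$ by at most $(\alpha + \epsilon)/8$ in expectation. By Lemma \ref{lem:track}, Steps 4 and 5 of a good call therefore increase $\Phi$ by at least $\frac32\beta - \frac14(\alpha + \epsilon)$ in expectation. In a bad call, we have $\alpha, \beta, \epsilon \leq T$, so these steps decrease $\Phi$ by $O(T^2 + L)$ in expectation. Each addition in Step 2 costs at most $4L$. Summing over calls gives
\begin{equation}\label{eq:beta}
\tfrac32S_\beta - \tfrac14(S_\alpha + S_\epsilon) \leq 4kLR + 4L(2kLR + 1) + O(L).
\end{equation}

Substituting (\ref{eq:alpha}) into (\ref{eq:beta}) shows that $S_\beta \lesssim kL^2R$, and then that $S_\alpha \lesssim kL^2R$. The expected number of additions in Steps 2 and 5 is at most
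\begin{equation*}
(2kLR + 1) + \frac{S_\alpha + S_\epsilon}{32L} + 1 \leq c_1kLR,
\end{equation*}
where the absolute constant $c_1$ does not depend on $c_0$. Every reset follows at least $q - 1$ new additions, so $R \leq 1 + c_1kLR/(q - 1)$. We choose $c_0 = 2c_1 + 2$, which gives $R \leq 2$. Finally, since $D\beta \leq T$ in a bad call, (\ref{eq:basic}) implies that
\begin{equation*}
\E\sum B\|\hth - \theta\|^2 \leq 4nLq^2 + DS_\beta + 1 \lesssim L^3(nk^2 + kd^2). \qedhere
\end{equation*}
\end{proof}

\subsection{A Gibbs Hyperposterior Over Subspaces}

A general action set need not contain the directions that Algorithm \ref{alg:track} plays. Our second estimator instead follows the hierarchy of \cite{pentina2014,flynn2022}. It keeps a hyperposterior, from which it samples a Gaussian prior for $\theta$.

Let $\mathcal{S}$ be the set of $k$-dimensional subspaces spanned by $k$ vectors whose coordinates are multiples of $1/(d^2T)$ in $[-1, 1]$. Then $\ln|\mathcal{S}| \lesssim dkL$. By rounding an orthonormal basis of $V$, we obtain $S_0 \in \mathcal{S}$ such that every $\theta \in V$ with $\|\theta\| \leq \sqrt{d}$ is within distance $1/T$ of $S_0$. The memory is a distribution $\mathcal{Q}$ on $\mathcal{S}$, which is initially uniform. Let $\lambda = \min(1/8, \sqrt{d/n})$. Algorithm \ref{alg:gibbs} describes one call. Step 2 is carried out whenever Step 1 finishes within the task.

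\begin{algorithm}[H]
\caption{A call to the Gibbs estimator with budget $B$ and prices $h$}\label{alg:gibbs}
\begin{enumerate}
\item Let $H$ denote the sum of $aa^\top$ over the actions played so far in this step. First, play $d$ actions that maximise $|\det(a_1, \dots, a_d)|$. Then, while some action $a$ has $\|a\|_{H^{-1}}^2 > \min(1, dh(a)/B)$, play it.
\item Let $\ell(S) = \min_{x \in S}\sum_t(y_t - \ip{a_t}{x})^2$, where $(a_t, y_t)$ are the data from Step 1. Replace $\mathcal{Q}$ with the distribution proportional to $\mathcal{Q}(S)e^{-\lambda\ell(S)}$, and sample $S$ from it.
\item Define the prior precision matrix $\Lambda_0$ by $\|x\|_{\Lambda_0}^2 = \frac{d}{k}\min_{x' \in S}\|x - x'\|_H^2 + \frac{1}{T}\|x\|_H^2$.
\item Let $\Lambda$ denote $\Lambda_0$ plus the sum of $aa^\top$ over the actions played so far in this step. While some action $a$ has $\|a\|_{\Lambda^{-1}}^2 > 3\min(1, kh(a)/B)$, play it.
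\item Return $\hth = \Lambda^{-1}\sum_t y_ta_t$, where $(a_t, y_t)$ are the data from Step 4.
\end{enumerate}
\end{algorithm}

Actions are selected by a fixed rule. Thus the actions of Step 1, and those of Step 4, are determined before that step begins. Let $b(S) = \min_{x \in S}\|\theta - x\|_H^2$ be the misfit of a subspace $S$. We first bound the misfit of the sampled subspaces.

\begin{lemma}\label{lem:pacbayes}
Summing over the calls that reach Step 2, we have $\E\sum b(S) \lesssim kL(d + \sqrt{nd})$.
\end{lemma}

\begin{proof}
Fix a call and condition on the past. Let $A$ be the design matrix of Step 1, so that the reward vector is $A\theta + \xi$. Let $\Pi_S$ be the projection onto $AS$. Since $A$ has full column rank, $\Pi_S$ has rank $k$. Define $f(S) = \ell(S) - \ell(V)$. Then
\begin{equation*}
f(S) = b(S) + 2\ip{(I - \Pi_S)A\theta}{\xi} + \xi^\top M\xi, \qquad M = \Pi_V - \Pi_S,
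\end{equation*}
and $b(S) = \|(I - \Pi_S)A\theta\|^2$. The matrix $M$ has trace zero, $\|M\| \leq 1$ and $\mathrm{tr}(M^2) \leq 2k$. We use the Cauchy--Schwarz inequality, followed by $\ln(1 + x) \geq x - x^2$ for $|x| \leq \frac12$, to obtain
\begin{equation}\label{eq:mgf}
\E e^{-\lambda f(S)} \leq e^{(4\lambda^2 - \lambda)b(S)}\det(I + 4\lambda M)^{-1/4} \leq e^{-\lambda b(S)/2 + 8\lambda^2k}.
\end{equation}

Let $\mathcal{Q}$ and $\mathcal{Q}'$ be the hyperposteriors before and after Step 2, and let $Z = \E_{\mathcal{Q}}e^{-\lambda f}$. Then $-\ln Z = \lambda\E_{\mathcal{Q}'}f + D_{\mathrm{KL}}(\mathcal{Q}'\|\mathcal{Q})$. The change of measure inequality states that $\E_{\mathcal{Q}'}\phi \leq D_{\mathrm{KL}}(\mathcal{Q}'\|\mathcal{Q}) + \ln\E_{\mathcal{Q}}e^{\phi}$ for every function $\phi$. We take $\phi = -\lambda f + \lambda b/2 - 8\lambda^2k$. By (\ref{eq:mgf}) and the concavity of the logarithm, the last term has non-positive expectation. Hence
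\begin{equation*}
\tfrac{\lambda}{2}\,\E\,\E_{\mathcal{Q}'}b \leq \E[-\ln Z] + 8\lambda^2k.
\end{equation*}
The product of the normalisers $Z$ over all calls is the average of $e^{-\lambda\sum f(S)}$ over $S \in \mathcal{S}$. Therefore, $\sum(-\ln Z) \leq \ln|\mathcal{S}| + \lambda\sum f(S_0)$. Also, $\E\sum f(S_0) = \E\sum b(S_0) \leq T \cdot T^{-2}$. As there are at most $2nL$ calls, $\E\sum b(S) \lesssim dkL/\lambda + \lambda knL$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:general}]
We first bound the prices. Let $H_0$ be the value of $H$ after the first $d$ rounds. By Cramer's rule, every action is a combination of these $d$ actions with coefficients in $[-1, 1]$, so $\|a\|_{H_0^{-1}}^2 \leq d$. Over at most $T$ further rounds, $\ln\det H$ therefore grows by at most $d\ln(1 + T)$. Playing $a$ increases it by $\ln(1 + \|a\|_{H^{-1}}^2) \geq \frac12\min(1, dh(a)/B)$. Including the first $d$ rounds, we have
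\begin{equation}\label{eq:stepone}
\sum_{\text{Step 1}}\min(1, dh(a_t)/B) \leq 3dL.
\end{equation}

For Step 4, we use coordinates in which $H = I$. In these coordinates, $\Lambda_0^{-1} \preceq TP_S + (k/d)I$. Let $A$ be the design matrix of the rounds played in Step 4, and let $u_t = \min(1, kh(a_t)/B)$. The stopping rule of Step 1 gives $\|a_t\| \leq 1$ and $(k/d)\|a_t\|^2 \leq u_t$. Hence
\begin{equation*}
(\ln 4)\sum_t u_t \leq \sum_t\ln(1 + 3u_t) \leq \ln\frac{\det\Lambda}{\det\Lambda_0} \leq \ln\det(I + TAP_SA^\top) + \frac{k}{d}\mathrm{tr}(AA^\top) \leq 2kL + \sum_t u_t.
\end{equation*}
It follows that $\sum_t u_t \leq 6kL$ and $\ln(\det\Lambda/\det\Lambda_0) \leq 8kL$. We exclude the rounds in which the minimum in (\ref{eq:stepone}), or in $u_t$, equals 1. There are at most $9dL$ of them, and the remaining prices sum to at most $9BL$.

Next we bound the error, conditionally on everything up to the end of Step 3. We have
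\begin{equation*}
\hth - \theta = -\Lambda^{-1}\Lambda_0\theta + \chi, \qquad \text{where} \quad \chi = \Lambda^{-1}\sum_t\xi_ta_t.
\end{equation*}
The squared $\Lambda$-norm of the first term is at most $\|\theta\|_{\Lambda_0}^2 \leq (d/k)b(S) + 1$, because $\|\theta\|_H^2 \leq T$. At the end of Step 4, every action satisfies $\|a\|_{\Lambda^{-1}}^2 \leq 3kh(a)/B$. Therefore,
\begin{equation*}
B\max_a\frac{\ip{a}{\hth - \theta}^2}{h(a)} \leq 6d\,b(S) + 6k + 2B\max_a\frac{\ip{a}{\chi}^2}{h(a)}.
\end{equation*}
We can bound the last term in two ways. It is at most $6k\|\chi\|_\Lambda^2$, and $\E\|\chi\|_\Lambda^2 = \mathrm{tr}(I - \Lambda^{-1}\Lambda_0) \leq \ln(\det\Lambda/\det\Lambda_0) \leq 8kL$. It is also the largest of at most $K$ squared centred Gaussians with variances at most $6k$, so its mean is $O(k\ln(2K))$. Its mean is thus $O(k\kappa L)$. Summing over at most $2nL$ calls and using Lemma \ref{lem:pacbayes} completes the proof.
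\end{proof}

\section{Related Work}

PAC-Bayesian lifelong learning was introduced in \cite{pentina2014} and extended to bandit tasks in \cite{flynn2022}. Other forms of inductive bias for bandits include priors for Thompson sampling \cite{kveton2021} and small sets of good arms \cite{azizi2022,khodak2023}.

Linear bandits with a shared representation were first studied for tasks that are played in parallel \cite{yang2021,hu2021}. Hu et al.\ \cite{hu2021} obtain regret $\widetilde{O}(n\sqrt{dkm} + d\sqrt{knm})$ without diversity. They allow the action set to change in every round, whereas we allow it to change only between tasks. The third term in Theorem \ref{thm:general} is the geometric mean of their two terms. For sequential tasks under diversity assumptions, Qin et al.\ \cite{qin2022} obtain $\widetilde{O}(nk\sqrt{m} + dk\sqrt{nm})$, and Yang et al.\ \cite{yang2022} obtain the rate (\ref{eq:rate}). The closest works to ours are \cite{duong2024} and its recent sequel \cite{duong2026}, which develops efficient algorithms without diversity by way of online subspace selection. The model of \cite{duong2026} bounds the parameter norms below by a constant, which ours does not. We make no term-by-term comparison with its bounds.

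Several ingredients of our proofs have earlier sources. Growing a dictionary as tasks arrive goes back to \cite{balcan2015}. Step 4 of Algorithm \ref{alg:track} is a version of Oja's rule \cite{oja1982} and of GROUSE \cite{balzano2010}, which was analysed with a determinant potential in \cite{zhang2016}. Playing along the current iterate is known to save a factor of $d$ in samples for stationary bandits with quadratic rewards \cite{huang2021,lattimore2021}. To our knowledge, the use of complex noise to control the determinant, and its combination with random promotion to a dictionary, are new.

Lemma \ref{lem:pacbayes} uses the information inequality of \cite{zhang2006}. The first $d$ actions of Algorithm \ref{alg:gibbs} form a barycentric spanner \cite{awerbuch2008}. The prices and the recursion in the proof of Theorem \ref{thm:general} are adapted from inverse gap weighting \cite{foster2020,simchilevi2022}. Lemma \ref{lem:gauss} combines rejection sampling, as used in \cite{brennan2018}, with a standard Poisson construction of a coin with exponential bias.

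\section{Conclusion}

We have shown that, on a ball or a centred ellipsoid, the cost of learning a shared $k$-dimensional representation is $d\sqrt{kT}$ up to logarithmic factors. This is the regret of $k$ ordinary linear bandits that divide the lifetime between them. Neither a hostile order of tasks nor short tasks can increase it.

Our results have some limitations. For general action sets, Theorem \ref{thm:general} exceeds (\ref{eq:rate}) by the terms $(nd^3)^{1/4}\sqrt{kT}$ and $nd$. We do not know whether these are necessary, and Algorithm \ref{alg:gibbs} is not computationally efficient. Both algorithms need the task boundaries and an upper bound on the dimension of the subspace. Both analyses also require the parameters to lie exactly in that subspace. Removing these requirements is a natural next step.

\appendix

\section{Additional Proofs}

\subsection{Proof of Lemma \ref{lem:gauss}}

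\begin{proof}
Let $Z = 1 + 4\sqrt{L}$, and consider an action with mean reward $\mu \in [-1, 1]$. We simulate one sample from $\mathcal{N}(\mu/Z^2, 1)$ by repeating the following trial. Draw $x$ from $\mathcal{N}(0, 1)$ conditioned on $[-Z, Z]$, and play the action a $\mathrm{Poisson}(2)$ number of times. Clip each reward to $[-Z, Z]$, and let each clipped reward $y$ veto the trial with probability $(1 - xy/Z^2)/2$. Output the first $x$ that receives no veto.

Suppose first that each round vetoes with conditional probability exactly $(1 - x\mu/Z^2)/2$. Then $x$ is accepted with probability $\exp(-1 + x\mu/Z^2) \geq e^{-2}$. The output therefore has the law $\mathcal{N}(\mu/Z^2, 1)$ conditioned on $[-Z, Z]$, which is within $2e^{-8L}$ of $\mathcal{N}(\mu/Z^2, 1)$ in total variation. By the tail bounds for geometric and Poisson variables, there is an integer $J \lesssim L$ such that more than $J$ rounds are needed with probability at most $e^{-8L}$. We always use exactly $J$ rounds, and output zero if no trial has succeeded by then.

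By the sub-Gaussian tail bound, clipping changes each conditional veto probability by at most $e^{-8L}$. Given the past, the true output is thus within $(J + 3)e^{-8L} \lesssim T^{-2}$ of $\mathcal{N}(\mu/Z^2, 1)$ in total variation.

We run the given algorithm on these outputs. Except with probability $O(1/T)$, this run can be coupled to a run with standard Gaussian noise and parameters $\theta_i/Z^2$. Each simulated round incurs real regret equal to $JZ^2$ times its simulated regret, and fewer than $J$ rounds are left over in each task. Hence $\Reg \leq JZ^2R + 2nJ + O(1)$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem \ref{thm:minimax}}

\begin{proof}
Consider a block of $\tau$ rounds in which the parameter is constant and is supported on the first $d'$ coordinates. Once the parameters of earlier blocks have been fixed, the learner follows a randomised policy in this block. We project its actions onto the first $\min(d', \lfloor\sqrt{\tau}\rfloor)$ coordinates and apply Theorem \ref{thm:single}. This gives a parameter of norm at most 1 for which the block has expected regret at least $c\min(\tau, d'\sqrt{\tau})$, where $c > 0$ is an absolute constant. We can fix the parameters of successive blocks in this way.

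First, let each task be a block and take $d' = k$. All parameters lie in one $k$-dimensional subspace, and $\Reg \geq c\min(nm, nk\sqrt{m})$. Second, divide the tasks into $k$ blocks of at least $\lfloor n/k\rfloor \geq n/(2k)$ consecutive tasks, and take $d' = d$. There are at most $k$ distinct parameters, so they lie in a $k$-dimensional subspace, and $\Reg \geq (c/2)\min(nm, d\sqrt{knm})$. The larger of these two bounds is at least $cR^*/4$.
\end{proof}

\end{document}
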